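\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{\textbf{Sharp Structure Conditions for Optimal Switching\\ at Poisson Random Intervention Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite horizon optimal switching between $d$ regimes at Poisson times of intensity $\lambda$ is characterized by a backward stochastic differential equation system, provided that the exponential weight of the solution space satisfies a structure condition. This paper finds the optimal condition. For drivers that are monotone in $y$ and $a_2$-Lipschitz in $z$, the term $(d+3)\lambda/2$ in the condition of Liang and Wei is reduced to $(\sqrt d-1)\lambda/2$, and no smaller term works for all such drivers. If the driver, apart from its discount term, also has a fixed Lipschitz constant in $y$, the optimal term is no longer linear in $\lambda$. It is bounded for $d=2$. For $d\ge3$ and $a_2>0$ it is asymptotic to $\kappa_{d-2}\,a_2\sqrt{\lambda/2}$ as $\lambda\to\infty$, where $\kappa_{d-2}$ is the value of an explicit control problem and $\kappa_1=1/\sqrt\pi$.
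\end{abstract}

\section{Introduction}

In an optimal switching problem, a player moves a system between finitely many regimes so as to maximize her running profit net of switching costs. This paper concerns the infinite horizon version in which she can move only when an exogenous Poisson process jumps. We determine how much discounting is needed for the value to be characterized by a backward stochastic differential equation (BSDE) system.

Poisson intervention times were brought into optimal stopping by Dupuis and Wang \cite{DW}, and Liang \cite{L} connected them with penalized BSDEs on a finite horizon. Later work treats Dynkin games \cite{LS}, recursive stopping \cite{LWWX} and ergodic impulse control \cite{MR}. The infinite horizon switching model is due to Liang and Wei \cite{LW}. Their driver $f(y,z)$ has monotonicity constant $a_1$ in $y$ and Lipschitz constant $a_2$ in $z$, and each of its $d$ components may depend on all of $(y,z)$. Their main result, Theorem 2.2 of \cite{LW}, identifies the value with the unique solution of a penalized system in an $L^2$ space with weight $e^{2at}$, under the structure condition
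\begin{equation}\label{old}
a=-a_1+\frac{\delta}{2}a_2^2+\frac{d+3}{2}\lambda,\qquad \delta>1,
\end{equation}
where $\lambda$ is the Poisson intensity. The last term is a serious restriction. A nonzero constant profit is square integrable for this weight only if $a<0$, which forces $\lambda<2a_1/(d+3)$. Switching opportunities must then arrive at a rate below the discount rate.

Two kinds of argument are commonly used for such systems. Estimates in the Euclidean norm, as in Darling and Pardoux \cite{DP} and Briand and Hu \cite{BH}, allow arbitrary coupling. They treat the penalty as a generic Lipschitz term, and this leads to (\ref{old}). Comparison arguments are insensitive to the size of the penalty, but they need the $i$th equation to involve only the $i$th row of $z$. They are used for reflected systems by Hu and Tang \cite{HT} and, on an infinite horizon, by El Asri et al.\ \cite{EFO}. See also Reisinger and Zhang \cite{RZ} for Markovian penalty schemes, and Hu et al.\ \cite{HLT} for systems with exogenous regime changes. For fully coupled drivers, Chassagneux and Richou \cite{CR} obtain stability of obliquely reflected BSDEs by modifying the Euclidean norm, on a finite horizon and in smooth domains. We know of no earlier improvement of (\ref{old}) for fully coupled drivers, and of no earlier proof that $\lambda$ must appear in it.

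In Section 2 we prove the switching representation whenever $a>-a_1+\Gamma$, with $\Gamma$ as follows (see Theorem \ref{main}). Here $\Lip(L)$ means that $f+a_1y$ is, in addition, $L$-Lipschitz in $y$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Drivers & $\Gamma$ & What is optimal\\
\hline
all drivers of \cite{LW} & $\frac12a_2^2+\frac12(\sqrt d-1)\lambda$ & the value, for every $d$ and $\lambda$\\
$\Lip(L)$, $d\geq3$, $a_2>0$ & $(\kappa_{d-2}+o(1))\,a_2\sqrt{\lambda/2}$ & order and constant as $\lambda\to\infty$\\
$\Lip(L)$, $d=2$ & $3(L+a_2^2)$ & the order in $\lambda$\\
\hline
\end{tabular}
\end{center}
The constant $\kappa_m$ is defined in (\ref{kappa}), and lies between $\sqrt{m/\pi}$ and $\sqrt{m/2}$. We also give an explicit bound of order $\sqrt\lambda$ that holds for every $\lambda$. The switching costs need only satisfy integrability conditions. The proof uses the fact that the penalty pulls the difference of two solutions towards the interval between its smallest and largest components. We build convex Lyapunov functions around this fact, with just enough curvature to absorb the coupling in $z$. Lyapunov functions are an established tool for BSDE systems; see Xing and \v{Z}itkovi\'c \cite{XZ}.

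In Section 3 we prove the matching lower bounds by constructing systems with two solutions (see Theorem \ref{sharp}). Optimality is thus meant in the worst case over each class of drivers, and we do not treat equality in the optimal condition. With three or more regimes, one regime can follow the better of two others, whose ranking changes at rate $\lambda$. Its value then has volatility of order $\sqrt\lambda$, which the driver feeds back into the other two. This happens even in a Markovian model with an affine driver and a single constant switching cost.

The rest of the paper has three parts. Section 2 contains the model and the representation theorem, Section 3 proves sharpness, and the Appendix collects three technical proofs.

\section{The Optimal Switching Model}

Let $W$ be an $n$-dimensional Brownian motion with augmented natural filtration $\mathbb F=(\mathcal F_t)$, and fix $d\geq2$ and $\lambda>0$. For a starting time $t$, let $T_1<T_2<\cdots$ be the jump times of a Poisson process $(N_s)_{s\geq t}$ of intensity $\lambda$, independent of $W$, and put $T_0=t$. The augmented filtration generated by $\mathbb F$ and $N$ is $\mathbb G=(\mathcal G_s)_{s\geq t}$, so $\mathcal G_t=\mathcal F_t$.

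We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, $e_i$ for the coordinate vectors, and $\one=\sum_ie_i$. A matrix $z\in\R^{d\times n}$ has rows $z^i$, transpose $z^*$ and Frobenius norm $\|z\|$. The spaces $\mathcal S_a^2$ and $\mathcal H_a^2$ consist of the $\mathbb F$-progressive processes for which, respectively,
$$\E\Big[\sup_{t\geq0}e^{2at}|Y_t|^2\Big]<\infty,\qquad \E\int_0^\infty e^{2at}\|Z_t\|^2dt<\infty .$$

\subsection{Infinite Horizon BSDE System}

Let $g^{ij}_s$ be the cost of a switch from $i$ to $j$, with $g^{ii}=0$. The gain from a switching opportunity in regime $i$ is
$$G_s^i(y)=\max_{1\le j\le d}\{y^j-g_s^{ij}\}-y^i\geq0 .$$
With $F=f+\lambda G$, the system of \cite{LW} reads
\begin{equation}\label{bsde}
Y_t=Y_T+\int_t^TF_s(Y_s,Z_s)ds-\int_t^TZ_sdW_s\quad(0\le t\le T<\infty),
\qquad \lim_{T\to\infty}\E[e^{2aT}|Y_T|^2]=0 .
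\end{equation}
By a solution we always mean a pair $(Y,Z)\in\mathcal S_a^2\times\mathcal H_a^2$, valued in $\R^d\times\R^{d\times n}$, with $Y$ continuous.

\begin{assumption}\label{A1}
The driver $f_s(y,z)$ is $\mathbb F$-progressive and continuous in $y$, and $|f_s(y,0)|\le|f_s(0,0)|+C(1+|y|)$. There are $a_1\in\R$ and $a_2\geq0$ such that
$$(y-\bar y)\cdot(f_s(y,z)-f_s(\bar y,z))\le-a_1|y-\bar y|^2,\qquad
|f_s(y,z)-f_s(y,\bar z)|\le a_2\|z-\bar z\| .$$
\end{assumption}

\begin{assumption}\label{A2}
The costs are $\mathbb F$-progressive, $\E\int_0^T|g_s^{ij}|ds<\infty$ for all $T$, and the processes $f(0,0)$ and $(g^{ij})^-$ belong to $\mathcal H_a^2$.
\end{assumption}

We call the costs \emph{regular} if they are bounded and $g^{ij}+g^{jl}-g^{il}$ is bounded below by a positive constant whenever $i\neq j\neq l$. Regularity is assumed in \cite{LW}, but we shall not need it. For bounded costs, the condition on $(g^{ij})^-$ is automatic if $a<0$ or $g^{ij}\geq0$. In the remaining case some such condition is necessary, although it is not stated in \cite{LW}. For example, if $f=-a_1y$, $g^{21}\equiv-1$ and $a\geq0$, a solution would satisfy both $\E|Y_t|\to0$ and $\liminf_t\E[Y_t^2-Y_{t+1}^2]\geq\lambda$, where $Y^2$ is the second component.

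We say that $f$ is \emph{of class} $\Lip(L)$ if
$$|f_s(y,z)-f_s(\bar y,z)+a_1(y-\bar y)|\le L|y-\bar y| .$$
Every driver that is uniformly Lipschitz in $y$ is of this class for some $L$. We say that $f$ is \emph{diagonal} if each $f^i$ depends on $z$ only through $z^i$.

Let $B$ be a scalar Brownian motion. For an $\R^m$-valued control $\sigma$, progressive for the filtration of $B$ and with $|\sigma|\le1$, let $X^\sigma$ solve $dX_s=-X_sds+\sigma_sdB_s$ with $X_0=0$. Define
\begin{equation}\label{kappa}
\kappa_m=\sup_{T>0}\ \sup_{\sigma}\ \frac1T\,\E\int_0^T|X_s^\sigma|_1\,ds .
\end{equation}
The control $\sigma=\one/\sqrt m$ and the bound $\E|X_s^\sigma|^2\le\frac12$ show that
$$\sqrt{m/\pi}\le\kappa_m\le\sqrt{m/2}.$$
For $m=1$, the variable $X^\sigma_s$ is the terminal value of a continuous martingale with quadratic variation at most $\frac12$. A time change gives $\E|X_s^\sigma|\le\E|B_{1/2}|$, so $\kappa_1=1/\sqrt\pi$. We have no closed form for $m\geq2$.

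\begin{assumption}[Structure condition]\label{A3}
We have $a>-a_1+\Gamma$ in one of the following cases.
\begin{itemize}
\item[(S1)] $\Gamma=\frac12a_2^2+\frac12(\sqrt d-1)\lambda$.
\item[(S2)] $f$ is of class $\Lip(L)$, and $\Gamma=\sqrt d\,L+\frac12a_2^2+a_2\sqrt{(d-1)\lambda/2}$.
\item[(S3)] $f$ is of class $\Lip(L)$, $d\geq3$, $a_2>0$, and $\Gamma=(\kappa_{d-2}+\eta)a_2\sqrt{\lambda/2}$. Here $\eta>0$ and $\lambda\geq\lambda_0(d,a_2,L,\eta)$, a finite threshold determined in Section \ref{secproof}.
\item[(S4)] $f$ is of class $\Lip(L)$, $d=2$, and $\Gamma=3(L+a_2^2)$.
\item[(S5)] $f$ is diagonal and of class $\Lip(L)$, and $\Gamma=\sqrt d\,L+\frac12a_2^2$.
\end{itemize}
\end{assumption}

Condition (\ref{old}) implies (S1). Case (S5) is the counterpart of the comparison results quoted in the Introduction, and is included because we use it below.

\begin{proposition}\label{wp}
Under Assumptions \ref{A1}--\ref{A3}, the system (\ref{bsde}) has exactly one solution.
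\end{proposition}

The Appendix deduces this from the stability estimate of Lemma \ref{stab}.

\subsection{Optimal Switching Representation: Main Results}

A strategy from regime $i$ at time $t$ is a sequence $(\alpha_k)_{k\geq0}$ in $\{1,\dots,d\}$ such that $\alpha_0=i$ and $\alpha_k$ is $\mathcal G_{T_k}$-measurable. We identify it with the process $u$ that equals $\alpha_k$ on $(T_k,T_{k+1}]$. Given an $\R^d$-valued running profit $\psi$ and $r\in\R$, its payoff is
\begin{equation}\label{payoff}
J_t^i(u;\psi)=\lim_{T\to\infty}\E\Big[\int_t^Te^{r(s-t)}\psi_s^{u_s}ds-\sum_{k\geq1,\,T_k\le T}e^{r(T_k-t)}g_{T_k}^{\alpha_{k-1}\alpha_k}\,\Big|\,\mathcal F_t\Big].
\end{equation}
The limit is taken in probability in $[-\infty,\infty)$. It is the usual expected payoff whenever the discounted profits and costs are absolutely integrable. As in formulation (2.10) of \cite{LW}, the running profit is generated by the solution of (\ref{bsde}) itself.

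\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $(Y,Z)$ be the solution of (\ref{bsde}). Fix $r\le a$ and put $\psi=f(Y,Z)-rY$.
\begin{enumerate}
\item For all $t$ and $i$, the limit (\ref{payoff}) exists for every strategy, and $Y_t^i=\esssup_uJ_t^i(u;\psi)$.
\item A strategy is optimal if and only if, almost surely,
\begin{equation}\label{opt}
\alpha_k\in\argmax_{1\le j\le d}\big\{Y^j_{T_k}-g_{T_k}^{\alpha_{k-1}j}\big\}\quad\text{for all }k\geq1 .
\end{equation}
\item Conversely, let $r<a$ and $(\hat Y,\hat Z)\in\mathcal S_a^2\times\mathcal H_a^2$. Suppose that $\hat Y$ is a continuous semimartingale with martingale part $\int\hat ZdW$, and that $\hat\psi=f(\hat Y,\hat Z)-r\hat Y\in\mathcal H_a^2$. If $\hat Y_t^i=\esssup_uJ_t^i(u;\hat\psi)$ for all $t$ and $i$, then $(\hat Y,\hat Z)=(Y,Z)$.
\end{enumerate}
\end{theorem}

If $f(0,0)$ and the costs are bounded, the theorem applies with some $a<0$ as soon as $a_1>\Gamma$. In Section 3 of \cite{LW}, the costs are constant and $f_s=h(X_s)-a_1y$, with $h$ Lipschitz and $X$ a geometric Brownian motion of drift $b$ and volatility $\sigma$. There (S5) holds with $\Gamma=0$, and the representation is valid for every $\lambda$ once $a_1>\max\{0,b+\sigma^2/2\}$.

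The structure condition is needed only for the following estimate, which is proved in the next subsection.

\begin{lemma}\label{stab}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $(Y,Z),(\bar Y,\bar Z)\in\mathcal S_a^2\times\mathcal H_a^2$ and $q\in\mathcal H_a^2$. Suppose that $(y,z)=(Y-\bar Y,Z-\bar Z)$ satisfies
$$-dy_t=(\Delta_t+q_t)dt-z_tdW_t\ \text{ on }[0,T],\qquad \Delta_t=F_t(Y_t,Z_t)-F_t(\bar Y_t,\bar Z_t).$$
Then, with $C$ depending only on the constants in the assumptions, and not on $T$,
$$\E\Big[\sup_{t\le T}e^{2at}|y_t|^2+\int_0^Te^{2at}(|y_t|^2+\|z_t\|^2)dt\Big]\le C\,\E\Big[e^{2aT}|y_T|^2+\int_0^Te^{2at}|q_t|^2dt\Big].$$
\end{lemma}

Granting the lemma, and hence Proposition \ref{wp}, we prove the theorem by a verification argument.

\begin{proof}[Proof of Theorem \ref{main}]
The costs agree $ds\otimes d\mathbf P$-a.e.\ with predictable processes. Each $T_k$, $k\geq1$, has a density and is independent of $W$, so we may assume that the costs are predictable. For a strategy $u$, put
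$$D_k=\max_j\big\{Y_{T_k}^j-g_{T_k}^{\alpha_{k-1}j}\big\}-\big(Y_{T_k}^{\alpha_k}-g_{T_k}^{\alpha_{k-1}\alpha_k}\big)\geq0 .$$
The process $Y_s^{u_s}$ jumps at $T_k$ by $G_{T_k}^{\alpha_{k-1}}(Y_{T_k})-D_k+g_{T_k}^{\alpha_{k-1}\alpha_k}$. By It\^o's formula, the random variable inside the expectation in (\ref{payoff}) is almost surely equal to
$$Y_t^i-e^{r(T-t)}Y_T^{u_T}-\sum_{k\geq1,\,T_k\le T}e^{r(T_k-t)}D_k
+\int_t^Te^{r(s-t)}\big[Z_s^{u_s}dW_s+G_s^{u_s}(Y_s)(dN_s-\lambda ds)\big].$$
The last term is a $\mathbb G$-martingale, since $u$ is predictable and $0\le G^i_s(Y_s)\le2|Y_s|+\max_j(g_s^{ij})^-$. The second term tends to zero in $L^2$, since $r\le a$. Monotone convergence therefore gives
$$J_t^i(u;\psi)=Y_t^i-\E\Big[\sum_{k\geq1}e^{r(T_k-t)}D_k\,\Big|\,\mathcal F_t\Big].$$
Choosing the smallest maximizer in (\ref{opt}) defines a strategy with all $D_k=0$. This proves parts 1 and 2.

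For part 3, consider the driver $\hat\psi_s+ry$. It satisfies Assumptions \ref{A1}--\ref{A3} in case (S5), with $a_1=-r$ and $a_2=L=0$. Let $(Y',Z')$ be the corresponding solution. The running profit it generates is $\hat\psi$, so part 1 gives $Y'=\hat Y$, and hence $Z'=\hat Z$. Since $\hat\psi+r\hat Y=f(\hat Y,\hat Z)$, the pair $(\hat Y,\hat Z)$ solves (\ref{bsde}). We conclude by uniqueness.
\end{proof}

\subsection{Stability Estimate: Proof of Lemma \ref{stab}}\label{secproof}

A difference of two maxima lies between the smallest and the largest difference of their entries. Hence
\begin{equation}\label{pen}
G_t(Y_t)-G_t(\bar Y_t)=p_t-y_t,\qquad p_t\in\mathcal P(y_t),\quad\text{where }\mathcal P(y)=[\min_jy^j,\max_jy^j]^d .
\end{equation}
The largest eigenvalue of $\frac12(\one e_i^*+e_i\one^*)$ is $\frac12(1+\sqrt d)$. Applying this to the vector $(|y^j|)_j$ gives
$$y\cdot p\le|y|_1|y|_\infty\le\tfrac12(1+\sqrt d)|y|^2\quad\text{for }p\in\mathcal P(y).$$
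By Assumption \ref{A1}, it follows that
\begin{equation}\label{euclid}
2y_t\cdot\Delta_t\le\big(-2a_1+(\sqrt d-1)\lambda\big)|y_t|^2+2a_2|y_t|\,\|z_t\| .
\end{equation}

It suffices to find a function $V$, bounded above and below by positive multiples of $|y|^2$, such that
\begin{equation}\label{key}
2(a+a_1-\Gamma)\,\E\int_0^Te^{2at}V(y_t)dt\le\E[e^{2aT}V(y_T)]+C\,\E\int_0^Te^{2at}|y_t||q_t|dt .
\end{equation}
Indeed, Young's inequality then gives the required bound on $\E\int_0^Te^{2at}|y_t|^2dt$. Moreover, $2y_t\cdot\Delta_t\le C|y_t|^2+\frac12\|z_t\|^2$ by (\ref{euclid}). It\^o's formula for $e^{2at}|y_t|^2$ thus gives the bound on $z$, and the Burkholder--Davis--Gundy inequality gives the bound on the supremum. None of the constants depends on $T$.

In case (S1), we take $V=|y|^2$. Then (\ref{key}) follows from It\^o's formula, (\ref{euclid}) and $2a_2|y|\|z\|-\|z\|^2\le a_2^2|y|^2$.

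In the other cases $f$ is of class $\Lip(L)$, so (\ref{pen}) gives
\begin{equation}\label{decomp}
\Delta_t=-a_1y_t+\ell_t+\beta_t+\lambda(p_t-y_t),\qquad|\ell_t|\le L|y_t|,\quad\beta_t\in\mathcal B(z_t).
\end{equation}
Here $\mathcal B(z)=\{\beta:|\beta|\le a_2\|z\|\}$, except in case (S5), where $\mathcal B(z)=\{\beta:|\beta^i|\le a_2|z^i|\text{ for all }i\}$. Let $\mathcal O$ be the open set of $y\in\R^d$ for which $|y^1|,\dots,|y^d|$ are distinct. The next lemma is proved in the Appendix.

\begin{lemma}\label{lyap}
Let $V:\R^d\to\R$ be convex, positively homogeneous of degree two, positive away from the origin, and $C^2$ on $\mathcal O$. Suppose that
\begin{equation}\label{H}
H:=\nabla V(y)\cdot\big(\ell+\beta+\lambda(p-y)\big)-\tfrac12\mathrm{tr}\big(z^*D^2V(y)z\big)\le2\Gamma V(y)
\end{equation}
for all $y\in\mathcal O$, $z\in\R^{d\times n}$, $|\ell|\le L|y|$, $\beta\in\mathcal B(z)$ and $p\in\mathcal P(y)$. Then (\ref{key}) holds.
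\end{lemma}

We shall repeatedly use the following consequence of completing the square. If $\frac12D^2V(y)\geq c\,\mathrm{Id}$ with $c>0$, then
\begin{equation}\label{H2}
H\le L|y||\nabla V|+\frac{a_2^2|\nabla V|^2}{4c}+\lambda\nabla V\cdot(p-y).
\end{equation}

\medskip\noindent\textbf{The cases (S2), (S4) and (S5)}

Fix $y\in\mathcal O$, and let $i$ be the index with $|y^i|=\mu:=|y|_\infty$. For $p\in\mathcal P(y)$,
$$y^i(p^i-y^i)\le0,\qquad y^k(p^k-y^k)\le|y^k|(\mu-|y^k|)\le\mu^2/4\quad(k\neq i).$$
For (S5), take $V=|y|_\infty^2$. Then
$$H\le2L|y|\mu+2a_2\mu|z^i|-|z^i|^2\le(2\sqrt d\,L+a_2^2)V.$$
This also covers (S2) when $a_2=0$.

For (S2) with $a_2>0$, take $V=|y|_\infty^2+\varepsilon|y|^2$. We have $|\nabla V|\le2(\mu+\varepsilon|y|)$ and $(\mu+\varepsilon|y|)^2\le(1+\varepsilon)V$. So (\ref{H2}) with $c=\varepsilon$ gives
$$H\le\Big(2\sqrt d\,L+a_2^2+\frac{a_2^2}{\varepsilon}+\frac{(d-1)\lambda\varepsilon}{2}\Big)V .$$
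The choice $\varepsilon=a_2\sqrt{2/((d-1)\lambda)}$ yields (\ref{H}).

For (S4), take $V=|y|_\infty^2+\frac12(y^1-y^2)^2$. Since $|p^1-p^2|\le|y^1-y^2|$, we have $\nabla V\cdot(p-y)\le0$. Near each point of $\mathcal O$, $V$ is a quadratic form with eigenvalues $1\pm1/\sqrt2$. Their ratio is $3+2\sqrt2<6$, so (\ref{H2}) gives $H\le(2\sqrt6\,L+6a_2^2)V\le2\Gamma V$.

\medskip\noindent\textbf{The case (S3)}

Put $m=d-2$. The control problem (\ref{kappa}) enters through the following lemma, also proved in the Appendix.

\begin{lemma}\label{Phi}
For each $\eta>0$ there is a smooth function $\Phi:\R^m\to[0,\infty)$, invariant under permutations of the coordinates, such that the smallest eigenvalue $\omega(\xi)$ of $D^2\Phi(\xi)$ is positive and
$$\frac1{2\omega(\xi)}+|\nabla\Phi(\xi)|_1-\xi\cdot\nabla\Phi(\xi)\le\kappa_m+\frac\eta2\quad\text{for all }\xi .$$
\end{lemma}

For a nonconstant vector $y$, let $I$ and $J$ be indices of a largest and a smallest coordinate, and set
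$$R=\frac{y^I-y^J}2,\qquad x=\Big(y^k-\frac{y^I+y^J}2\Big)_{k\neq I,J},\qquad\xi=\frac xR\in[-1,1]^m .$$
With $\varepsilon=a_2\sqrt{2/\lambda}$, define
$$V_0(y)=R^2\big(1+\varepsilon\Phi(\xi)\big),\qquad V(y)=V_0(y)+\varepsilon^{2/3}|y|_\infty^2,$$
where $V_0=0$ on constant vectors. By the symmetry of $\Phi$, the function $V_0$ is well defined, continuous and invariant under permutations. Until the end of the proof, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\Phi$, and $\varepsilon$ is small. Note that $\omega$ and $1/\omega$ are bounded on $[-1,1]^m$.

\emph{Step 1: convexity.} On $\{|x|_\infty\le R\}$, the function $R^2\Phi(x/R)$ has first derivatives of size $O(R)$ and bounded second derivatives. Its Hessian in $x$ is $D^2\Phi(\xi)$. Suppose that the coordinates of $y$ are distinct. For a direction $v\in\R^d$, let $\dot R$ and $\dot x$ be the corresponding derivatives of $R$ and $x$. Then
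\begin{align}
\nabla V_0&=R(e_I-e_J)+O(\varepsilon R),\qquad\partial_kV_0=\varepsilon R\,\partial_k\Phi(\xi)\quad(k\neq I,J),\label{grad}\\
\tfrac12D^2V_0[v,v]&\geq\dot R^2+\tfrac12\varepsilon\omega|\dot x|^2-C\varepsilon|\dot R|(|\dot R|+|\dot x|)\geq0 .\label{hess}
\end{align}
Now consider a point at which exactly one pair of coordinates coincides. If their common value is neither the largest nor the smallest, $V_0$ is smooth there. If $y^I=y^k$ is the largest value, the one-sided derivative of $V_0$ in the direction $e_I-e_k$ is $R+O(\varepsilon R)\geq0$ by (\ref{grad}). By symmetry, the one-sided derivative in the opposite direction is the same, so the kink is convex. The same argument applies to the smallest value. Thus $V_0$ is convex along every line that meets the hyperplanes $\{y^i=y^j\}$ transversally and one at a time. Such lines are dense, so $V_0$ and $V$ are convex.

\emph{Step 2: the penalty.} Let $y\in\mathcal O$. Near $y$ we have $|y|_\infty^2=(y^i)^2$, where either $i=I$ and $y^I>0$, or $i=J$ and $y^J<0$. So (\ref{grad}) gives $\partial_IV\geq0\geq\partial_JV$. Since $p^I\le y^I$ and $p^J\geq y^J$, only the other coordinates can contribute positively, and
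\begin{equation}\label{penV}
\nabla V\cdot(p-y)\le\varepsilon R^2\big(|\nabla\Phi|_1-\xi\cdot\nabla\Phi\big)\le\varepsilon\big(|\nabla\Phi|_1-\xi\cdot\nabla\Phi\big)V .
\end{equation}

\emph{Step 3: the curvature.} Put $\nu=((v^I)^2+(v^J)^2)^{1/2}$. Then
$$|\dot R|\le\nu,\qquad\dot R^2+(v^i)^2\geq\nu^2/6,\qquad|\dot x|^2\geq|v|^2-C\nu|v| .$$
By (\ref{hess}) and Young's inequality,
$$\tfrac12D^2V[v,v]\geq\tfrac12\varepsilon\omega|v|^2+\tfrac16\varepsilon^{2/3}\nu^2-C\varepsilon\nu|v|\geq\tfrac12\varepsilon\omega(1-C\varepsilon^{1/3})|v|^2 .$$

\emph{Step 4: conclusion.} By (\ref{grad}) and the definition of $V$,
$$|\nabla V|\le(\sqrt2+C\varepsilon^{1/3})\sqrt V,\qquad|y|\le C\varepsilon^{-1/3}\sqrt V .$$
We insert these bounds, Step 3 and (\ref{penV}) into (\ref{H2}). Since $a_2^2/\varepsilon=\lambda\varepsilon/2$, we obtain
$$H\le\lambda\varepsilon\Big(\frac1{2\omega}+|\nabla\Phi|_1-\xi\cdot\nabla\Phi+C\varepsilon^{1/3}\Big)V+CL\varepsilon^{-1/3}V .$$
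As $\lambda\to\infty$, we have $\varepsilon\to0$ and $\varepsilon^{-1/3}=o(\lambda\varepsilon)$. By Lemma \ref{Phi}, there is therefore $\lambda_0(d,a_2,L,\eta)$ such that, for $\lambda\geq\lambda_0$, all the above steps are valid and $H\le\lambda\varepsilon(\kappa_m+\eta)V=2\Gamma V$. This completes the proof of Lemma \ref{stab}. \qed

\section{The Sharpness of the Structure Conditions}

Fix $d\geq2$, $n\geq1$, $a_2>0$ and $L\geq0$. Call a number $\Gamma$ \emph{sufficient} if (\ref{bsde}) has exactly one solution for all $a_1,a$ with $a>-a_1+\Gamma$ and all data satisfying Assumptions \ref{A1} and \ref{A2}. Let $\Gamma^*(\lambda)$ be the infimum of the sufficient numbers. Define $\Gamma_L^*(\lambda)$ in the same way, allowing only drivers of class $\Lip(L)$.

\begin{theorem}\label{sharp}
With these conventions, the following statements hold.
\begin{enumerate}
\item For every $\lambda>0$, $\ \Gamma^*(\lambda)=\frac12a_2^2+\frac12(\sqrt d-1)\lambda$.
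\item If $d=2$, then $\frac12a_2^2\le\Gamma_L^*(\lambda)\le3(L+a_2^2)$ for every $\lambda>0$.
\item If $d\geq3$, then
$$\lim_{\lambda\to\infty}\frac{\Gamma_L^*(\lambda)}{a_2\sqrt{\lambda/2}}=\kappa_{d-2}.$$
In particular, $\Gamma_L^*(\lambda)\sim a_2\sqrt{\lambda/(2\pi)}$ for $d=3$.
\item Let $d\geq3$ and $0<\gamma<\kappa_{d-2}$. For all large $\lambda$ and all $0<a_1\le\gamma a_2\sqrt{\lambda/2}$, there are regular costs and an affine driver of class $\Lip(0)$, with $f(0,0)$ bounded, such that (\ref{bsde}) has two distinct solutions with bounded $Y$, for every $a<0$.
\item If moreover $\gamma<\sqrt{(d-2)/\pi}$, the example in part 4 can be chosen Markovian. All costs $g^{ij}$, $i\neq j$, equal one positive constant, and $f_t(y,z)=-a_1y+\Lambda z+h(\chi_t)$. Here $\Lambda$ is a fixed linear map, $h$ is bounded and $\chi$ is a scalar Ornstein--Uhlenbeck process.
\end{enumerate}
\end{theorem}

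The proof of parts 1 and 2 of Theorem \ref{main} applies to any solution of (\ref{bsde}). In our examples, each of the two solutions is therefore the value of the switching problem that it generates, and the model does not determine a unique value.

\subsection{Systems with Two Solutions: Proof of Theorem \ref{sharp}}

The upper bounds in parts 1--3 follow from Proposition \ref{wp}. The lower bound in part 3 follows from part 4: take $a_1=\gamma a_2\sqrt{\lambda/2}$ and let $a\uparrow0$ to get $\Gamma_L^*(\lambda)\geq a_1$. It remains to construct the examples.

\medskip\noindent\textbf{The lower bounds in parts 1 and 2}

For distinct $k,l\geq2$, put $g^{k1}=0$, $g^{1k}=2$ and $g^{kl}=1$. These costs are regular. Let $v=\one+\sqrt d\,e_1$ and $c=(\sqrt d-1)/2$. For $S\geq0$, we have $G(Sv)=S\hat v$ with $\hat v=\sqrt d(\one-e_1)$. Since $\hat v\cdot v=\sqrt d(d-1)$ and $|v|^2=2\sqrt d(\sqrt d+1)$, the vector $v'=cv-\hat v$ is orthogonal to $v$. The matrix
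$$A=\lambda|v|^{-2}\big(v'v^*-v(v')^*\big)$$
is therefore skew-symmetric, with $Av+\lambda\hat v=\lambda cv$.

Take $f(y,z)=-a_1y+Ay+a_2z^{\cdot1}$, where $z^{\cdot1}$ is the first column of $z$. Assumptions \ref{A1} and \ref{A2} hold, and $(0,0)$ is a solution. Let
$$dS_t=(a_1-\lambda c-a_2^2)S_tdt+a_2S_tdW_t^1,\qquad S_0=1 .$$
Put $Y=Sv$, and let $Z$ have first column $a_2Sv$ and other columns zero. Then $F(Y,Z)=(-a_1+\lambda c+a_2^2)Sv$, so the dynamics in (\ref{bsde}) hold. Moreover,
$$\E[e^{2at}S_t^2]=\exp\big\{2\big(a+a_1-\lambda c-\tfrac12a_2^2\big)t\big\}.$$
If $a+a_1<\lambda c+\frac12a_2^2$, this decays exponentially. By Doob's inequality, so does the expected supremum over $[t,t+1]$. Hence $(Y,Z)$ is a second solution, which proves part 1.

For part 2, repeat the argument with $v=\one$, $A=0$ and $c=0$. Then $G(Sv)=0$, and the driver is of class $\Lip(0)$.

\medskip\noindent\textbf{A construction for three or more regimes}

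Let $m=d-2\geq1$, and index the coordinates of $\R^m$ by $k=3,\dots,d$. We work on the time scale $s=\lambda t$, with the Brownian motion $B_s=\sqrt\lambda\,W^1_{s/\lambda}$ and its filtration. Conditional expectation in this filtration is denoted by $\E_s$. Put $\varrho=a_1/\lambda>0$.

Let $b$ and $\sigma$ be progressive $\R^m$-valued processes with $|b|_\infty\le1$ and $|\sigma|\le1$. Define
\begin{equation}\label{w}
w_s=\E_s\int_s^\infty e^{-(1+\varrho)(\tau-s)}b_\tau d\tau,\qquad\text{so that}\quad-dw=\big(b-(1+\varrho)w\big)ds-\zeta dB
\end{equation}
for some process $\zeta$. Then $|w|_\infty\le1$, and It\^o's formula for $|w|^2$ gives
\begin{equation}\label{bmo}
\E_s\int_s^{s+T}|\zeta_\tau|^2d\tau\le m(1+2T).
\end{equation}
Next define
\begin{equation}\label{U}
U_s=\frac{a_2}{\sqrt{2\lambda}}\,\E_s\int_s^\infty e^{-\varrho(\tau-s)}\sigma_\tau\cdot\zeta_\tau d\tau,\qquad\text{so that}\quad-dU=\Big(\frac{a_2\,\sigma\cdot\zeta}{\sqrt{2\lambda}}-\varrho U\Big)ds-\zeta^0dB .
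\end{equation}
By (\ref{bmo}), $U$ is bounded. It\^o's formula for $U^2$ then gives $\sup_s\E\int_s^{s+1}|\zeta_\tau^0|^2d\tau<\infty$.

Finally, let $\theta$ be a $[-1,1]$-valued It\^o process with bounded drift $\dot\theta$ and bounded volatility. Choose a constant $K\geq2$ with $1+|U|\le K$. In the next lemma, all these processes are evaluated at $s=\lambda t$.

\begin{lemma}\label{two}
Suppose that $U_0\neq0$, and that $U\geq1$ whenever $b\neq0$. Define the costs by
$$g^{k1}=4K-(b^k-\theta),\qquad g^{k2}=4K+(b^k-\theta)\qquad(k\geq3),$$
and $g^{ij}=4K$ for all other $i\neq j$. These costs are regular. Moreover, there is a bounded process $h$ such that the driver
$$f_t(y,z)=-a_1y+\frac{a_2}{\sqrt2}\Big(\sum_{k\geq3}\sigma^kz^{k1}\Big)(e_1-e_2)+h_t$$
gives (\ref{bsde}) two distinct solutions with bounded $Y$, for every $a<0$.
\end{lemma}

\begin{proof}
The off-diagonal costs lie in $[4K-2,4K+2]$ and $4K\geq8$, so they are regular. The driver satisfies Assumption \ref{A1} and is of class $\Lip(0)$. Put
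$$\bar Y=(\theta,-\theta,-6K,\dots,-6K),\qquad Y^\pm=\bar Y\pm(U,-U,w^3,\dots,w^d),$$
and let $Z^\pm$ be the integrands of their martingale parts with respect to $W$. The processes $Y^\pm$ are bounded and distinct. The estimates above give $Z^\pm\in\mathcal H_a^2$ for all $a<0$.

The first two coordinates of $Y^\pm$ lie in $[-K,K]$, and the others are at most $-5K$. Hence $G^1(Y^\pm)=G^2(Y^\pm)=0$. From a regime $k\geq3$, the better of regimes 1 and 2 yields $|b^k\pm U|-4K$ net of cost, which exceeds every alternative. Thus
$$G^k(Y^\pm)=|b^k\pm U|+2K\mp w^k .$$
By hypothesis, either $b^k=0$ or $U\geq|b^k|$. In both cases $|b^k+U|-|b^k-U|=2b^k$, so
\begin{equation}\label{half}
\tfrac12\big(G^k(Y^+)-G^k(Y^-)\big)=b^k-w^k .
\end{equation}
Set
$$h=a_1\bar Y-\lambda\dot\theta(e_1-e_2)-\tfrac\lambda2\big(G(Y^+)+G(Y^-)\big).$$
Consider the two equations (\ref{bsde}) to be verified for $(Y^\pm,Z^\pm)$. Their half-sum holds by the definition of $h$, because rows $3,\dots,d$ of $Z^++Z^-$ vanish. Since $(Z^\pm)^{k1}=\pm\sqrt\lambda\,\zeta^k$ for $k\geq3$, the first two coordinates of their half-difference are (\ref{U}) and its negative, after the change of time. By (\ref{half}), the other coordinates are (\ref{w}). So both equations hold.
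\end{proof}

To check the hypothesis of the lemma we use a duality identity. On any interval where $dX=-Xds+\sigma dB$, equation (\ref{w}) gives
\begin{equation}\label{dual}
d\big(e^{-\varrho s}X\cdot w\big)=e^{-\varrho s}(\sigma\cdot\zeta-X\cdot b)ds+e^{-\varrho s}(\sigma\cdot w+X\cdot\zeta)dB .
\end{equation}
If $X$ starts from zero, the stochastic integral is a martingale on bounded intervals, by (\ref{bmo}) and the Burkholder--Davis--Gundy inequality. We also note that $0<a_1\le\gamma a_2\sqrt{\lambda/2}$ implies
\begin{equation}\label{scale}
\frac{a_2}{\varrho\sqrt{2\lambda}}\geq\frac1\gamma .
\end{equation}
In particular, $\varrho\to0$ as $\lambda\to\infty$, uniformly in such $a_1$.

\medskip\noindent\textbf{Proof of part 4}

Choose $T$ and a control in (\ref{kappa}) whose average reward $\gamma'$ exceeds $\gamma$. On each block $[jT,(j+1)T)$, let $\sigma$ be this control applied to the increments of $B$ in the block. Let $X$ be the controlled process restarted from zero at time $jT$. Put $b^k=\operatorname{sgn}X^k$ and $\theta=0$.

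The blocks are independent, so each $w_{jT}$ is deterministic. Also $\E_{jT}[X_{(j+1)T-}]=0$. Both boundary terms in (\ref{dual}) therefore have zero conditional mean, and
$$\E_{jT}\int_{jT}^{(j+1)T}e^{-\varrho(\tau-jT)}\sigma_\tau\cdot\zeta_\tau d\tau=\E\int_0^Te^{-\varrho\tau}|X_\tau|_1d\tau\geq\gamma'Te^{-\varrho T}.$$
In the integral defining $U_s$, the remainder of the block containing $s$ contributes at least $-\sqrt{mT(1+2T)}$, by (\ref{bmo}). The later blocks contribute at least
$$\frac{\gamma'Te^{-2\varrho T}}{1-e^{-\varrho T}}\geq\frac{\gamma'e^{-2\varrho T}}{\varrho}.$$
Hence
$$U_s\geq\frac{a_2}{\varrho\sqrt{2\lambda}}\Big(\gamma'e^{-2\varrho T}-\varrho\sqrt{mT(1+2T)}\Big).$$
By (\ref{scale}), $U\geq1$ for all large $\lambda$, and Lemma \ref{two} applies.

\medskip\noindent\textbf{Proof of part 5}

Let $dx_s=-x_sds+dB_s$ with $x_0=0$. Its invariant law $\mathfrak n=\mathcal N(0,\frac12)$ satisfies $\int|x|\,d\mathfrak n=1/\sqrt\pi$. Since $\gamma<\sqrt{m/\pi}$, there is $\varphi\in C_c^\infty(\R)$ with $|\varphi|\le1$ and
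$$\gamma':=\sqrt m\int x\varphi(x)\,d\mathfrak n>\gamma .$$
Take $\sigma=\one/\sqrt m$, $X_s=x_s\sigma$ and $b^k_s=\theta_s=\varphi(x_s)$. Integrating (\ref{dual}) over $[s,\infty)$ gives
$$U_s=\frac{a_2}{\varrho\sqrt{2\lambda}}\Big(\varrho\sqrt m\,\E_s\int_s^\infty e^{-\varrho(\tau-s)}x_\tau\varphi(x_\tau)d\tau-\varrho\sqrt m\,x_sw_s^3\Big).$$
The bracket is a function of $x_s$. The Gaussian transition laws converge to $\mathfrak n$ locally uniformly in the starting point, so this function tends to $\gamma'$ locally uniformly as $\varrho\to0$. By (\ref{scale}), for all large $\lambda$ we have $U_s\geq1$ whenever $x_s\in\{0\}\cup\operatorname{supp}\varphi$. Lemma \ref{two} applies, and all the costs equal $4K$. The processes $w$, $U$, $\theta$ and $\dot\theta$ are functions of $x_s$, so $h_t$ is a bounded function of $\chi_t=x_{\lambda t}$. This completes the proof of Theorem \ref{sharp}. \qed

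\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{wp}}

Uniqueness follows from Lemma \ref{stab} with $q=0$ and $T\to\infty$.

For existence we truncate the horizon, as in \cite{DP,BH,LW}. We use the following case of Theorem 4.2 of Briand et al.\ \cite{BDHPS}. On a bounded time interval, let a driver $F$ be continuous and one-sided Lipschitz in $y$, and Lipschitz in $z$. Let $F(0,0)$ be square integrable, and let $\sup_{|y|\le\rho}|F(y,0)-F(0,0)|$ be integrable for each $\rho$, both with respect to $dt\otimes d\mathbf P$. Then the BSDE with terminal value zero has a unique solution with $\E[\sup_t|Y_t|^2+\int\|Z_t\|^2dt]<\infty$.

Our $F$ meets these conditions, since $G$ is Lipschitz in $y$ and $G^i(0)=\max_j(g^{ij})^-$. Moreover, $F(0,0)\in\mathcal H_a^2$. Let $(Y(j),Z(j))$ be the solution on $[0,j]$, extended by zero. For $j<l$, apply Lemma \ref{stab} to the $l$th and $j$th solutions, with $T=l$ and $q_t=F_t(0,0)1_{\{t>j\}}$. Their squared distance in $\mathcal S_a^2\times\mathcal H_a^2$ is at most
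$$C\,\E\int_j^\infty e^{2at}|F_t(0,0)|^2dt,$$
which tends to zero. Let $(Y,Z)$ be the limit. Along a subsequence, $Y(j)\to Y$ locally uniformly, almost surely. The continuity and growth of $F$ in $y$, and its Lipschitz continuity in $z$, let us pass to the limit in the equation. Finally, for $T\geq j$,
$$\E[e^{2aT}|Y_T|^2]\le\E\Big[\sup_te^{2at}|Y_t-Y_t(j)|^2\Big],$$
which gives the condition at infinity. \qed

\subsection{Proof of Lemma \ref{lyap}}

By convexity and homogeneity, $|\nabla V(y)|\le C|y|$ and $\nabla V(y)\cdot y=2V(y)$ on $\mathcal O$. Let $k_\rho$ be a smooth probability density supported in $\{|x|\le\rho\}$, and put $V_\rho=V*k_\rho$. The distributional Hessian of $V$ is a nonnegative matrix-valued measure, so $D^2V_\rho\geq(1_{\mathcal O}D^2V)*k_\rho$.

Fix any $y\in\R^d$, any $z$, and $|\ell|\le L|y|$, $\beta\in\mathcal B(z)$, $p\in\mathcal P(y)$. For $|x|\le\rho$, there are $|\ell'|\le L|y-x|$ and $p'\in\mathcal P(y-x)$ with $|\ell-\ell'|+|p-p'|\le C\rho$. For almost every $x$ we have $y-x\in\mathcal O$. Apply (\ref{H}) at $y-x$ with $(\ell',\beta,p')$, and integrate against $k_\rho$. This gives
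$$\nabla V_\rho(y)\cdot\big(-a_1y+\ell+\beta+\lambda(p-y)\big)-\tfrac12\mathrm{tr}\big(z^*D^2V_\rho(y)z\big)\le2(\Gamma-a_1)V_\rho(y)+C\rho(|y|+\rho).$$
Now apply It\^o's formula to $e^{2at}V_\rho(y_t)$ on $[0,T]$, using (\ref{decomp}). The stochastic integral is a martingale, because $|\nabla V_\rho(y)|\le C(|y|+\rho)$. Taking expectations, dropping $V_\rho(y_0)\geq0$ and letting $\rho\downarrow0$, we obtain (\ref{key}). \qed

\subsection{Proof of Lemma \ref{Phi}}

We take the Legendre transform of a smoothed value function for (\ref{kappa}). Smoothing a Bellman inequality by convolution is a standard device; see Krylov \cite{K}. Let
$$v(t,x)=\sup_\sigma\E\int_0^t|e^{-s}x+X_s^\sigma|_1ds,\qquad x\in\R^m .$$
This function is continuous, and in $x$ it is convex and invariant under permutations. Each expectation on the right is $1$-Lipschitz in $x$ for the norm $|\cdot|_1$. So $v(t,\cdot)$ has the same property, and $0\le v(t,x)\le\kappa_mt+|x|_1$.

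For a unit vector $\mathbf e\in\R^m$, let $P_h$ be the transition semigroup under the constant control $\mathbf e$. Its generator is $\mathcal A_{\mathbf e}=\frac12\partial^2_{\mathbf e}-x\cdot\nabla$. Use this control up to time $h$, and a nearly optimal control afterwards. By the Lipschitz property, the latter can be chosen on a countable partition of $\R^m$ into small cubes. Hence
$$v(t+h,x)\geq\int_0^h(P_s|\cdot|_1)(x)\,ds+\big(P_hv(t,\cdot)\big)(x).$$
Fix $T\geq1$ and put $\Psi_0=\frac1T\int_0^Tv(t,\cdot)dt$. Averaging over $t\in[0,T]$ gives
$$\frac{P_h\Psi_0-\Psi_0}{h}+\frac1h\int_0^hP_s|\cdot|_1\,ds\le\frac1{Th}\int_T^{T+h}v(t,\cdot)dt .$$
Letting $h\downarrow0$ against nonnegative test functions, we find
$$\mathcal A_{\mathbf e}\Psi_0+(1-1/T)|x|_1\le\kappa_m$$
in the sense of distributions.

Let $\Psi_1$ be the convolution of $\Psi_0$ with a smooth radial probability density supported in $\{|x|_1\le\rho\}$. Since $|\nabla\Psi_0|_\infty\le1$, commuting the convolution with $x\cdot\nabla$ produces an error of at most $\rho$. With Jensen's inequality for $|\cdot|_1$, we get
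$$\mathcal A_{\mathbf e}\Psi_1+(1-1/T)|x|_1\le\kappa_m+\rho .$$
Thus $\Psi=\Psi_1+\frac\rho2|x|^2$ satisfies, for every unit vector $\mathbf e$,
\begin{equation}\label{Psi}
\mathcal A_{\mathbf e}\Psi+|x|_1\le\kappa_m+\frac{3\rho}2+\frac{|x|_1}T-\rho|x|^2\le\kappa_m+\frac{3\rho}2+\frac m{4\rho T^2}\le\kappa_m+\frac\eta2,
\end{equation}
if we choose first $\rho$ small and then $T$ large.

The function $\Psi$ is smooth, strongly convex and invariant under permutations, and $\nabla\Psi$ is a diffeomorphism of $\R^m$. Define
$$\Phi(\xi)=\sup_x\{\xi\cdot x-\Psi(x)\}+\Psi(0)\geq0 .$$
At $\xi=\nabla\Psi(x)$ we have $\nabla\Phi(\xi)=x$ and $D^2\Phi(\xi)=(D^2\Psi(x))^{-1}$. Let $\mathbf e$ be a unit eigenvector for the largest eigenvalue of $D^2\Psi(x)$, which is $1/\omega(\xi)$. Then (\ref{Psi}) is the asserted inequality. \qed

\end{document}
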